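# Trading a Single Markov Trajectory for Independent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nussbaum's theorem says that density estimation from independent samples is asymptotically equivalent, in Le Cam's sense, to Gaussian white noise. We settle the corresponding problem for a Markov chain on an interval whose unknown transition density is $\beta$-Hölder and bounded away from zero. A trajectory of length $n$, together with $n$ independent draws from the stationary law, is equivalent to $n$ independent transitions if and only if $\beta>1/2$. It is equivalent to white noise if and only if $\beta>1$. When the stationary law is known, as for symmetric chains, these statements concern the trajectory alone. For dense chains on $k$ states, equivalence with independent transitions sets in at length $k^3$, up to logarithmic factors. The proof turns a reduction of Daskalakis, Dikkala and Gravin, designed for identity testing, into one that asymptotically loses no information.

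## 1 Introduction

Most of nonparametric statistics is developed for independent observations, but data often arrive as the record of one evolving system. The usual response is to prove each rate, sharp constant and testing bound again for Markov chains. It would be better to convert the data once.

Daskalakis, Dikkala and Gravin [DDG18] made such a conversion in order to test symmetric chains. They decide in advance how many samples they want from each state, and record what follows the first visits to that state. The recorded transitions are independent. Their procedure keeps an inverse polylogarithmic fraction of the data, which is enough for their sample complexity bound. We ask whether the conversion can be done with no loss at all.

Let $p(x,y)$ be an unknown transition density with stationary density $\pi_p$. We compare four experiments.

- $\mathsf T_n$: a trajectory $X_1,\dots,X_{n+1}$ from a given starting state $X_1$.
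- $\mathsf I_n$: $n$ independent pairs with density $\pi_p(x)p(x,y)$.
- $\mathsf S_n$: $n$ independent points with density $\pi_p$.
- $\mathsf W_n$: the white noise observation $\sqrt{\pi_p(x)p(x,y)}\,dx\,dy+\frac1{2\sqrt n}\,dW(x,y)$.

**The Memoryless Example:** If $p(x,y)=f(y)$, then $\mathsf T_n$ consists of $n$ samples from $f$, while $\mathsf I_n$ consists of $2n$. So these two experiments differ in general. We will show that the difference is exactly one independent copy of $\mathsf S_n$. That copy carries no information if $\pi_p$ is known.

**Lossless Conversion.** We require two things of a conversion.

1. It must not use the unknown $p$, and it must not change $n$.
2. Its output must be within $o(1)$ of the target in total variation, uniformly in $p$.

If such conversions exist in both directions, the experiments are *asymptotically equivalent* [LC86], written $\approx$. They then have the same asymptotic risks in all decision problems with uniformly bounded loss.

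**Our Results.** Let $p$ range over a $\beta$-Hölder ball of transition densities on $[0,1]^d$ that are bounded away from zero. Theorems 5.1, 5.2 and 6.1 give the following.

| | $\mathsf T_n\otimes\mathsf S_n\approx\mathsf I_n$ | $\mathsf T_n\otimes\mathsf S_n\approx\mathsf W_n$ |
|---|---|---|
| $d=1$ | if and only if $\beta>1/2$ | if and only if $\beta>1$ |
| $d=2$ | if and only if $\beta>1$ | if $\beta>4$; not if $\beta\le2$ |
| $d\ge3$ | if $\beta>d(d-1)/2$; not if $\beta\le d/2$ | if $\beta>d^2$; not if $\beta\le d$ |

The answer on an interval is complete. For $1/2<\beta\le1$ the dependence can be removed even though the Gaussian approximation fails. In higher dimensions the table shows the gaps that we leave. The positive results pass to every subfamily, including autoregressions on the circle and diffusions sampled at a fixed lag whose transition densities lie in the ball. The negative results hold already for doubly stochastic kernels.

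For chains on $k=2^s$ states with transition probabilities of order $1/k$, the Le Cam distance between $\mathsf T_n\otimes\mathsf S_n$ and $\mathsf I_n$ is $O(\sqrt{k^3/n}\,\log^3n)$. It stays bounded away from zero if $n=O(k^3)$ (Theorems 5.1 and 6.2). Dependence therefore matters well beyond the length, about $k^2$, at which the chain can be learned.

**Related Work.** Nonparametric equivalence theory began with Brown and Low [BL96] and Nussbaum [Nus96]. Brown and Zhang [BZ98] showed that smoothness $1/2$ is critical there, and [BCLZ04] gave explicit dyadic conversions for densities.

For dependent data, equivalence is known in structured models: autoregression [MN98, GN06], ergodic diffusions observed continuously or at high frequency [DR06, DR07], and stationary Gaussian sequences [GNZ10]. The closest result is that of Grama and Neumann [GN06]. They prove local equivalence of autoregression on the line with regression, for a known noise law and smoothness well above $1/2$. Their state space is unbounded, so their theorem is not a special case of ours. We know of no earlier equivalence theorem in which the whole transition density is unknown.

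The independence of successors is classical [Bil61]. We take its use as a black-box reduction from [DDG18]. Chan, Ding and Li [CDL21] extended that reduction to other learning and testing tasks, up to constant factors. These reductions allow slow mixing, which we do not. We also borrow the idea of hiding artificial samples among real ones from sample amplification [AGHSV24], dyadic matching from [AKT84] and its online form from [Kan21], and localization by sample splitting from [Nus96].

**Organization.** Section 2 fixes notation. Section 3 builds two tools for moving samples. Section 4 gives the conversions near a known kernel, and Section 5 makes them global. Section 6 proves the lower bounds.

## 2 Preliminaries

Throughout, $n$ is large and $L=\log n$. Constants $c,C$ depend only on the parameters $\kappa,d,\beta,M$ below.

The state space is $\mathcal X=[0,1)^d$, with Lebesgue measure $|\cdot|$. It is the only *cell* of level $0$. Cells of level $\ell+1$ are obtained by halving those of level $\ell$, cycling through the coordinates. A cell of level $\ell$ has volume $2^{-\ell}$ and diameter at most $C2^{-\ell/d}$.

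**Definition 1.** For experiments $\mathsf E=(E_\theta)$ and $\mathsf F=(F_\theta)$, the *Le Cam distance* $\Delta(\mathsf E,\mathsf F)$ is the larger of $\inf_K\sup_\theta d_{TV}(KE_\theta,F_\theta)$ and the same quantity with $\mathsf E$ and $\mathsf F$ exchanged. Here $K$ ranges over Markov kernels.

This distance satisfies the triangle inequality and does not increase on subfamilies. For a loss with values in $[-a,a]$, the two Bayes risks differ by at most $2a\Delta$.

We use Pinsker's inequality and the bound $\mathrm{KL}(f\|g)\le\|f-g\|_\infty^2/\inf g$ for densities on $\mathcal X$. If $(Y_t)$ is adapted to $(\mathcal F_t)$ and a law $Q$ has successive conditionals $Q_t$, the chain rule and convexity give

$$\mathrm{KL}(\mathrm{Law}(Y)\,\|\,Q)\le\sum_t\mathbf E\,\mathrm{KL}\big(\mathrm{Law}(Y_t\mid\mathcal F_{t-1})\,\|\,Q_t(\cdot\mid Y_{<t})\big).\tag{1}$$

### 2.1 Markov Chains

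Fix $0<\kappa<1<M$. Let $\mathcal K_\kappa$ be the set of transition densities with $\kappa\le p\le1/\kappa$. We study two subclasses.

- $\mathcal H_\beta$ consists of those with Hölder norm $\|p\|_{C^\beta}\le M$ on $\mathcal X^2$. For integer $\beta$, the derivatives of order $\beta-1$ are required to be Lipschitz.
- For $d=1$ and $k=2^s$, $\mathcal F_k$ consists of those that are constant on products of level-$s$ cells. By sufficiency these are the $k$-state chains with entries in $[\kappa/k,1/(\kappa k)]$.

For $p,q\in\mathcal K_\kappa$ we have $\kappa\le\pi_p\le1/\kappa$ and

$$\|\pi_p-\pi_q\|_\infty\le C\|p-q\|_\infty.\tag{2}$$

Indeed, $\pi_p-\pi_q=(\pi_p-\pi_q)p+\pi_q(p-q)$, and $p$ contracts mean-zero functions in $L^1$ by $1-\kappa$. This bounds the $L^1$ norm, and the same identity then bounds the supremum.

**Lemma 2.1.** *Let $r\in\mathcal K_{\kappa/2}$. Suppose that, given $X_1,U_1,\dots,U_{t-1},X_t$, the law of $(U_t,X_{t+1})$ is a fixed function of $X_t$, with $U_t\in\{0,1\}$ and $X_{t+1}\sim r(X_t,\cdot)$. Put $f(x)=\mathbf E[U_t\mid X_t=x]$ and $v=\int f$. From any start, with probability at least $1-n^{-4}$,*
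$$\Big|\sum_{t\le m}U_t-m\int f\pi_r\Big|\le C(\sqrt{Lmv}+L).$$

*Proof of Lemma 2.1:* Freedman's inequality [Fre75] says that a martingale $N$ started at $0$, with increments bounded by $a$, satisfies $\Pr[|N_m|\ge s,\ \langle N\rangle_m\le V]\le2\exp(-s^2/(2V+2as/3))$.

We have $0\le rf\le Cv$, and each further application of $r$ shrinks oscillation by $1-\kappa/2$. Hence $g=\sum_{s\ge0}(r^sf-\int f\pi_r)$ satisfies $\|g-f\|_\infty\le Cv$ and $g-rg=f-\int f\pi_r$. So $\sum f(X_t)-m\int f\pi_r$ is within $C$ of the martingale $\sum(g(X_{t+1})-rg(X_t))$. Its increments are bounded and have conditional variance at most $Cv$.

Freedman's inequality gives the stated bound for $\sum f(X_t)$. In particular this sum is at most $C(mv+L)$. It dominates the predictable variation of $\sum(U_t-f(X_t))$, so a second application finishes the proof. ∎

## 3 Moving Samples between States

Fix a known $q\in\mathcal K_\kappa$, and write $u=p-q$ for $p\in\mathcal K_\kappa$. Define

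$$\omega_\ell=\sup_{x,x'}\Big(\|u(x,\cdot)-u(x',\cdot)\|_\infty+\|u\|_\infty\|q(x,\cdot)-q(x',\cdot)\|_\infty\Big),$$

where $x,x'$ lie in a common cell of level $\ell$. We measure the distance from $p$ to $q$ by

$$\Omega_n(p,q)=\|u\|_\infty+\max_{2^\ell\le n}2^{\ell/2}\omega_\ell .$$

The first tool turns a transition out of $x'$ into an approximate transition out of $x$.

**Lemma 3.1.** *There are Markov kernels $K_{x'\to x}$, depending only on $q$, such that $K_{x\to x}$ is the identity and the density $p_{x'\to x}=K_{x'\to x}\,p(x',\cdot)$ satisfies*
$$\|p_{x'\to x}-p(x,\cdot)\|_\infty\le C\omega_\ell$$
*whenever $x,x'$ share a cell of level $\ell$.*

*Proof of Lemma 3.1:* Let $e=q(x,\cdot)-q(x',\cdot)$, so that $\int e_+=\int e_-$. Given $y$, the kernel $K$ keeps it with probability $1-e_-(y)/q(x',y)$. Otherwise it draws from $e_+/\int e_+$. Then $Kq(x',\cdot)=q(x,\cdot)$, and $\|Kf-f\|_\infty\le2\|f\|_\infty\|e\|_\infty/\kappa$ for every bounded signed density $f$. The error equals $Ku(x',\cdot)-u(x,\cdot)$, which is at most $C\omega_\ell$. ∎

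The second tool changes where samples are requested, using rare random jumps.

**Lemma 3.2.** *Let $G$ be a signed measure of total mass zero with $|G(D)|\le\gamma\sqrt{|D|}$ for all cells $D$ of level at most $h$. Assume $2^h\le n$ and $\gamma2^{h/2}\le\kappa/8$. There is a Markov kernel $w$ on $\mathcal X$, depending only on $q,G,h$, with the following properties for all such $D$.*

*(a) $(\pi_qw)(D)=\pi_q(D)+G(D)$.*

*(b) If a signed measure $\sigma$ satisfies $|\sigma(D')|\le\eta|D'|$ on all cells $D'$ of level $h$, then $|(\sigma w)(D)-\sigma(D)|\le C\eta\gamma\sqrt{|D|}$.*

*(c) The kernel $\tilde p(x,\cdot)=\int w(x,dx')\,p_{x'\to x}$ satisfies $\|\tilde p-p\|_\infty\le C\gamma h\,\Omega_n(p,q)$.*

*Proof of Lemma 3.2:* Let $g_\ell$ equal $G(D)/\pi_q(D)$ on each cell $D$ of level $\ell$, and put $a_\ell=g_{\ell+1}-g_\ell$. Then $g_0=0$ and $|a_\ell|\le3\gamma2^{\ell/2}/\kappa$. On each cell of level $\ell$, the function $a_\ell$ is constant on both halves and has $\pi_q$-mean zero.

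From $x$, make a *level-$\ell$ jump* with probability $(a_\ell(x))_-$, for $0\le\ell<h$. Such a jump lands in the other half of the level-$\ell$ cell of $x$, with density proportional to $\pi_q$. These probabilities sum to at most $1$. With the remaining probability, stay at $x$.

Level-$\ell$ jumps change $\pi_q$ by $a_\ell\pi_q$. Thus $\pi_qw=(1+g_h)\pi_q$, which gives (a).

If $D$ has level $i$, jumps of level $\ell\ge i$ move no mass into or out of $D$. Under $\sigma$, those of level $\ell<i$ move at most $C\gamma2^{\ell/2}\eta|D|$. Summing over $\ell<i$ gives (b).

Finally, Lemma 3.1 gives $\|\tilde p-p\|_\infty\le C\sum_{\ell<h}\gamma2^{\ell/2}\omega_\ell$, which implies (c). ∎

## 4 A Lossless Reduction Near a Known Chain

We allow the independent points to have any law $\nu$ close to $\pi_p$. Let $\mathsf I_n^\nu$ consist of $n$ independent pairs with law $\nu(dx)p(x,y)dy$, and let $\mathsf S_n^\nu$ consist of $n$ independent points with law $\nu$. The unknown parameter is a pair $(p,\nu)$ with $p\in\mathcal K_\kappa$ and

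$$\Omega_n(p,q)\le\varepsilon,\qquad|\nu(D)-\pi_p(D)|\le L^{2/3}\sqrt{|D|/n}\quad\text{for all cells with }n|D|\ge L^3.\tag{3}$$

We may assume $\varepsilon\le L^{-5/2}$, since Theorem 4.1 is trivial otherwise. All the densities $p_{x'\to x}$ then lie between $\kappa/2$ and $2/\kappa$.

**Our approach.** The reduction of [DDG18] rests on one principle. If a transition is assigned to a request before its endpoint is inspected, that endpoint may be treated as a fresh sample drawn when the request was made.

The loss comes from a mismatch between supply and demand, since the trajectory does not visit each region exactly as often as requested. We remove the mismatch by feedback, redirecting later requests to cancel earlier imbalances. Each request is redirected only with small probability, and the output does not reveal whether this happened. The cost in relative entropy is therefore quadratic in that probability.

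**The Schedule.** Split $\{1,\dots,n\}$ into consecutive rounds $B_1,B_2,\dots$, each containing half of the remaining indices, rounded up. The sizes $n_j$ are nonincreasing, and $n_j\le3n_{j+1}$ whenever $B_{j+1}$ is nonempty. Let $J$ be the last round with $n_j\ge L^3$. Then $J\le CL$, and rounds $J,J+1,\dots$ contain at most $6L^3$ indices in total. For $j\le J$ define the integer $h_j$ by

$$L^3\le n_j2^{-h_j}<2L^3 .$$

Both algorithms have *supply points* $A_t$, at which the input holds a transition, and *requests* $R_t$. They keep the signed measures

$$\xi_{-1}=\xi_0=0,\qquad\xi_j=\xi_{j-2}+\sum_{t\in B_j}(\delta_{A_t}-\delta_{R_t}).$$

The total imbalance after round $j$ is $\xi_{j-1}+\xi_j$.

For $j\le J$, let $w_j$ be the kernel of Lemma 3.2 for

$$G=\xi_{j-2}/n_j,\qquad\gamma=3L/\sqrt{n_j},\qquad h=h_j .$$

Note that $\gamma2^{h/2}\le3L^{-1/2}$. If $G$ violates the hypothesis of that lemma, or if $j>J$, let $w_j$ be the identity. In every case the associated kernel $\tilde p_j$ satisfies

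$$\|\tilde p_j-p\|_\infty\le CL^2\varepsilon/\sqrt{n_j}.\tag{4}$$

Below, "closest" means sharing a cell of the largest level, capped at $h_1$. Ties go to the smallest index. We write $\ell(t)$ for the level attained at step $t$.

> **Algorithm 1: From pairs to a trajectory.**
> *Input:* pairs $(Z_i,Y_i)_{i\le n}$ and a state $X_1$. Put $A_i=Z_i$.
>
> For each round $j$, and each $t\in B_j$ in order:
> 1. Draw $R_t\sim w_j(X_t,\cdot)$.
> 2. Select the unused $i\in B_1\cup\dots\cup B_{j+1}$ with $A_i$ closest to $R_t$.
> 3. Apply $K_{A_i\to R_t}$ to $Y_i$ to get $V_t$.
> 4. Apply $K_{R_t\to X_t}$ to $V_t$ to get $X_{t+1}$.
>
> *Output:* $(X_t)_{t\le n+1}$ and $(Z_i)_{i\le n}$.

> **Algorithm 2: From a trajectory to pairs.**
> *Input:* $(X_t)_{t\le n+1}$ and $(Z_i)_{i\le n}$. Put $A_t=X_t$, and $R_i=Z_i$ for $i\in B_1$.
>
> For each round $j$, first draw $R_i\sim w_{j+1}(Z_i,\cdot)$ for all $i\in B_{j+1}$. Then, for each $t\in B_j$ in order:
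> 1. Select the unused $i\in B_1\cup\dots\cup B_{j+1}$ with $R_i$ closest to $A_t$.
> 2. Apply $K_{A_t\to R_i}$ to $X_{t+1}$ to get $V_i$.
> 3. Apply $K_{R_i\to Z_i}$ to $V_i$ to get $Y_i$.
>
> *Output:* $(Z_i,Y_i)_{i\le n}$.

The kernel $w_{j+1}$ depends only on rounds up to $j-1$. Hence Algorithm 2 never looks ahead in the trajectory.

For the analysis we define an *idealized* version of each algorithm. In Algorithm 1, draw $V_t$ directly from $p(R_t,\cdot)$. In Algorithm 2, once $i$ is selected, draw $V_i$ directly from $p(R_i,\cdot)$. Then draw $X_{t+1}$ from the conditional law that it has in the real algorithm given the past and $V_i$.

**Lemma 4.1.** *Consider the idealized Algorithm 1 or the real Algorithm 2. With probability at least $1-1/n$, the following hold for all $j\le J$ and all cells $D$ of level at most $h_j$.*

*(a) $|\xi_j(D)|\le L\sqrt{n_j|D|}$.*

*(b) Round $j$ has at least $\kappa n_j|D|/2$ supply points in $D$, and at least $\kappa n_j|D|/2$ requests in $D$.*

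*Proof of Lemma 4.1:* We use induction on $j$. Write $s=\sqrt{n_j|D|}\ge L^{3/2}$. Part (a) for $j-2$, together with $n_{j-2}\le9n_j$, shows that $w_j$ is given by Lemma 3.2. For $j\le2$ this holds because $G=0$.

The supply points are either independent with law $\nu$ or a trajectory of $p$. By Bernstein's inequality and (3), or by Lemma 2.1,

$$\#\{t\in B_j:A_t\in D\}=n_j\pi_p(D)+O(L^{2/3}s).\tag{5}$$

For the requests, put $\rho=\pi_{\tilde p_j}$ in Algorithm 1 and $\rho=\nu$ in Algorithm 2. By (2) and (4), or by (3),

$$n_j|\rho(D)-\pi_p(D)|\le CL^{2/3}s.$$

Together with (2), this gives $|(\rho-\pi_q)(D')|\le CL^{-5/6}|D'|$ on cells of level $h_j$. Apply Lemma 3.2(a) to $\pi_q$ and Lemma 3.2(b) to $\rho-\pi_q$. We get

$$n_j(\rho w_j)(D)=n_j\pi_p(D)+\xi_{j-2}(D)+O(L^{2/3}s).\tag{6}$$

The number of requests of round $j$ in $D$ is within $C\sqrt L\,s$ of the left side of (6). In Algorithm 2 this is Bernstein's inequality, because $(Z_i)_{i\in B_j}$ is independent of $w_j$. In the idealized Algorithm 1 it is Lemma 2.1, applied conditionally on the earlier rounds with $r=\tilde p_j$ and $U_t=\mathbf 1\{R_t\in D\}$. There $v\le C|D|$, by Lemma 3.2(b) for Lebesgue measure.

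Subtracting the two counts gives $|\xi_j(D)|\le CL^{2/3}s\le Ls$. Both counts are at least $\kappa s^2-CLs\ge\kappa s^2/2$. We used $O(nL)$ concentration estimates, each failing with probability at most $n^{-4}$. ∎

**Lemma 4.2.** *For the same two processes, $\mathbf E\sum_{t\le n}\omega_{\ell(t)}^2\le CL^4\varepsilon^2$.*

*Proof of Lemma 4.2:* Each algorithm matches points arriving one at a time to points of a pool. In Algorithm 1 requests arrive and supply forms the pool. In Algorithm 2 the roles are reversed.

Work on the event of Lemma 4.1. We show by induction on $t$ that $\ell(t)\ge h_{j+1}$ for $t\in B_j$ and $j<J$. Let $D$ be the cell of level $h_{j+1}$ containing the arrival at step $t$. Count the pool points in $D$ from rounds up to $j+1$, and subtract the arrivals in $D$ from rounds up to $j$. The difference is at least

$$\kappa n_{j+1}|D|/2-|\xi_{j-1}(D)|-|\xi_j(D)|\ \ge\ \kappa n_{j+1}|D|/2-CL\sqrt{n_{j+1}|D|}\ >\ 0 .$$

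The sequence $(h_j)$ is nonincreasing, so no earlier match crossed the boundary of $D$. Hence $D$ still contains an unused pool point, which proves the claim.

Round $j<J$ therefore contributes at most $n_j2^{-h_{j+1}}\varepsilon^2\le6L^3\varepsilon^2$. All later rounds together contribute at most $6L^3\varepsilon^2$. The exceptional event adds at most $n\varepsilon^2/n$ to the expectation. ∎

**Theorem 4.1.** *On the parameter set (3), for every starting state,*
$$\Delta(\mathsf T_n\otimes\mathsf S_n^\nu,\ \mathsf I_n^\nu)\le C\varepsilon\log^{5/2}n .$$

*Proof.* We first compare each algorithm with its idealized version. Record the points $Z_i$ and all variables $R,V,X$, and in Algorithm 2 also the outputs $Y$. List each $V$ before the next state of the trajectory.

The two laws of this record have the same successive conditionals except at the variables $V$. There the densities differ by at most $C\omega_{\ell(t)}$, by Lemma 3.1. This uses the fact that the selected input transition has not been inspected, so that its endpoint has density $p(A,\cdot)$ at its supply point $A$.

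Apply the chain rule to $\mathrm{KL}(\text{ideal}\,\|\,\text{real})$ for Algorithm 1, and to $\mathrm{KL}(\text{real}\,\|\,\text{ideal})$ for Algorithm 2. By Lemma 4.2, both are at most $CL^4\varepsilon^2$.

Next we compare the idealized outputs with their targets, conditionally on $(Z_i)$. In Algorithm 1, condition on everything before $R_t$ is drawn. Then $X_{t+1}$ has density $\tilde p_j(X_t,\cdot)$.

In the idealized Algorithm 2, nothing depends on $(V_i,Y_i)$ until $i$ is selected. The law of that pair depends only on $(Z_i,R_i)$. We may therefore draw it at the same moment as $R_i$, without changing the joint law. In this order of sampling, condition on everything generated before the requests of round $j$. Then $w_j$ is determined, and the variables $(Y_i)_{i\in B_j}$ are independent with densities $\tilde p_j(Z_i,\cdot)$.

In both cases (1) and (4) bound the relative entropy from the target by

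$$C\sum_{j\le J}n_j\cdot L^4\varepsilon^2/n_j\le CL^5\varepsilon^2 .$$

Pinsker's inequality and the triangle inequality finish the proof. ∎

If $\nu$ is fixed and known, $\mathsf S_n^\nu$ can be dropped. Theorem 4.1 is then a local equivalence for the trajectory alone, with $\pi_p$ unknown.

## 5 Global Equivalence

We now estimate the center $q$ from data. Put $f_p(x,y)=\pi_p(x)p(x,y)$ and $b=1/\lceil(n/L)^{1/(2\beta+2d)}\rceil$.

**Lemma 5.1.** *Let $p\in\mathcal H_\beta$ and $n/3\le m\le n$. From any of $\mathsf T_m,\mathsf I_m,\mathsf W_m$ one can compute $q\in\mathcal H_\beta$ such that, with probability at least $1-1/n$,*
$$\|p-q\|_{C^\alpha}+\|f_p-f_q\|_{C^\alpha}\le Cb^{\beta-\alpha}\qquad(\alpha\in\{0,\tfrac12,1\},\ \alpha<\beta).$$
*If $p\in\mathcal F_k$ and $k^2L\le n$, then from $\mathsf T_m$ or $\mathsf I_m$ one can compute $q\in\mathcal F_k$ with $\|p-q\|_\infty\le Ck\sqrt{L/n}$, with the same probability.*

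*Proof of Lemma 5.1:* The identity $\pi_p(y)=\int\pi_p(x)p(x,y)dx$ shows that $\|f_p\|_{C^\beta}\le C$. Divide $\mathcal X^2$ into cubes of side $b$. By Lemma 2.1 or Bernstein's inequality, transition counts estimate all cube averages of $f_p$ within $C\sqrt{L/(nb^{2d})}\le Cb^\beta$.

Fix a countable uniformly dense subset of $\mathcal H_\beta$. Let $q$ be its first member whose averages fit the estimates within twice this tolerance, or its first member if none fits. On the good event, $F=f_p-f_q$ has cube averages $O(b^\beta)$.

On a block of cubes with $\lceil\beta\rceil$ cubes per side, $F$ is within $Cb^\beta$ of a Taylor polynomial of degree less than $\lceil\beta\rceil$. Such a polynomial is determined by its averages on these cubes. Equivalence of norms and scaling give $\|F\|_\infty\le Cb^\beta$. Integrating out $y$ bounds $\pi_p-\pi_q$, and hence $\|p-q\|_\infty\le Cb^\beta$. The remaining bounds follow from the interpolation inequality $\|F\|_{C^\alpha}\le C\|F\|_\infty^{1-\alpha/\beta}\|F\|_{C^\beta}^{\alpha/\beta}$, applied to $F$ and to $p-q$.

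For $\mathsf W_m$, use the same argument with the cube averages of $\sqrt{f_p}$. For $\mathcal F_k$, use squares of side $1/k$, on which $f_p$ is constant. ∎

**Theorem 5.1.** *Over $\mathcal H_\beta$ we have $\Delta(\mathsf T_n\otimes\mathsf S_n,\mathsf I_n)\to0$ whenever $\beta>\max\{1/2,\ d(d-1)/2\}$. Over $\mathcal F_k$,*
$$\Delta(\mathsf T_n\otimes\mathsf S_n,\mathsf I_n)\le C\sqrt{k^3/n}\,\log^3n .$$

*Proof.* For $\mathcal H_\beta$, take $\alpha=1/2$ if $d=1$ and $\alpha=1$ otherwise. The estimate of Lemma 5.1 satisfies $\omega_\ell\le Cb^{\beta-\alpha}2^{-\ell\alpha/d}$. Thus

$$\Omega_n(p,q)\le\varepsilon:=Cb^{\beta-\alpha}n^{1/2-\alpha/d}.$$

The assumption on $\beta$ says exactly that $(\beta-\alpha)/(2\beta+2d)>1/2-\alpha/d$. So $\varepsilon$ decays polynomially.

For $\mathcal F_k$ we may assume $k^2L\le n$. Here $\omega_\ell=0$ when $2^\ell\ge k$, so we can take $\varepsilon=C\sqrt{Lk^3/n}$.

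Let $m=\lfloor n/2\rfloor$, and consider the hybrid experiment $\mathsf H=\mathsf T_m\otimes\mathsf S_m\otimes\mathsf I_{n-m}$. It shares the component $\mathsf I_{n-m}$ with $\mathsf I_n$. Compute $q$ from that component, condition on it, and convert the rest in either direction by Theorem 4.1 with $\nu=\pi_p$. This gives $\Delta(\mathsf H,\mathsf I_n)\le C\varepsilon L^{5/2}+1/n$.

Similarly, $\mathsf H$ shares $\mathsf T_m\otimes\mathsf S_m$ with $\mathsf T_n\otimes\mathsf S_n$. Given that component, the rest of the trajectory is a chain started at $X_{m+1}$. The same argument gives the same bound for $\Delta(\mathsf H,\mathsf T_n\otimes\mathsf S_n)$. ∎

For white noise we use the following theorem of Nussbaum [Nus96]. Let $g$ range over densities on $[0,1]$ that lie in a fixed Hölder ball of exponent greater than $1/2$ and are uniformly bounded away from zero. Then $n$ independent samples from $g$ are asymptotically equivalent to $\sqrt{g(t)}\,dt+\frac1{2\sqrt n}dW(t)$.

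**Theorem 5.2.** *Over $\mathcal H_\beta$ we have $\Delta(\mathsf T_n\otimes\mathsf S_n,\mathsf W_n)\to0$ whenever $\beta>d^2$.*

*Proof.* By Theorem 5.1 it suffices to compare $\mathsf I_n$ with $\mathsf W_n$. By sufficiency, $\mathsf W_n$ is equivalent to $\mathsf W_m\otimes\mathsf W_{n-m}$. The hybrid argument and Lemma 5.1 then reduce the problem to the sets $\{p:\|f_p-f_q\|_{C^1}\le Cb^{\beta-1}\}$, uniformly in a known $q\in\mathcal H_\beta$. Since $\beta>d^2$, there is $a\in(0,1/2)$ with $b^{\beta-1}\le n^{-1/2+1/(2d)-a}$.

The Hilbert curve $[0,1]\to[0,1]^{2d}$ preserves measure, is injective off a null set, and is $1/(2d)$-Hölder. Compose it with the successive conditional quantile maps of $f_q$. These are Lipschitz, because $f_q$ is Lipschitz and bounded above and below. We obtain a $1/(2d)$-Hölder isomorphism $\Phi$ from Lebesgue measure on $[0,1]$ to the law $f_q$.

Put $g=(f_p/f_q)\circ\Phi$. The map $\Phi^{-1}$ turns samples from $f_p$ into samples from $g$. The unitary map $F\mapsto(F/\sqrt{f_q})\circ\Phi$ turns white noise with drift $\sqrt{f_p}$ into white noise with drift $\sqrt g$. Moreover, $g\to1$ uniformly and

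$$|g(s)-g(t)|\le Cn^{-1/2-a}\,(n|s-t|)^{1/(2d)} .$$

Let $\bar g$ interpolate $g$ linearly on the grid of mesh $1/n$, shifted by a constant so that it integrates to one. Then $\|g-\bar g\|_\infty\le Cn^{-1/2-a}$. Replacing $g$ by $\bar g$ therefore changes each experiment by $O(n^{-a})$ in total variation. The functions $\bar g$ lie in a fixed Hölder ball of exponent $1/2+a$, so Nussbaum's theorem applies. ∎

## 6 Lower Bounds for Equivalence

All kernels in this section are doubly stochastic. Hence $\mathsf S_n$ carries no information and can be ignored.

**Theorem 6.1.** *Over the doubly stochastic members of $\mathcal H_\beta$, we have $\liminf\Delta(\mathsf T_n,\mathsf I_n)>0$ if $\beta\le d/2$, and $\liminf\Delta(\mathsf T_n,\mathsf W_n)>0$ if $\beta\le d$.*

*Proof of Theorem 6.1:* As in [BZ98], we compare Bayes risks for many small bumps. Take functions $u_{i,s}$ on $\mathcal X^2$, indexed by $i\le m$ and $s\le r$. They will have disjoint supports, be bounded by $1$, and integrate to zero in each variable. We will have $n/m\to\lambda$ for a small constant $\lambda$. For independent uniform signs $\theta_{i,s}$ and $0<\tau<1$, put

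$$p_\theta=1+\tau n^{-1/2}\sum\theta_{i,s}u_{i,s}.$$

Expectations $\mathbf E_0$ refer to $p\equiv1$. In $\mathsf T_n$ and $\mathsf I_n$, let $\zeta_{i,s}$ be the sum of $u_{i,s}$ over the observed transitions. In $\mathsf W_n$, let $\zeta_{i,s}=\sqrt n\int u_{i,s}\,dW$. In all three experiments the likelihood ratio is

$$1+\tau n^{-1/2}\sum\theta_{i,s}\zeta_{i,s}+\mathcal R_\theta,\qquad\mathbf E_0|\mathcal R_\theta|\le C\tau^2 .$$

For $\mathsf W_n$ this follows by expanding the Gaussian likelihood. In the other two cases the ratio is $\prod_t(1+e_t)$, where the $e_t$ are martingale differences bounded by $\tau/\sqrt n$. Then $\mathcal R_\theta=\sum_te_t(\prod_{t'<t}(1+e_{t'})-1)$, which has second moment at most $\tau^2(e^{\tau^2}-1)$.

The statistician chooses, for each $i$, an index $s_i$ and a sign $\sigma_i$. The payoff is $\sin(m^{-1/2}\sum_i\sigma_i\theta_{i,s_i})$. Its prior mean is zero. Its prior correlation with $\theta_{i,s}$ is $\sigma_i\sin(m^{-1/2})\cos^{m-1}(m^{-1/2})$ if $s=s_i$, and zero otherwise. The optimal expected payoff is therefore

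$$(1+o(1))\frac{\tau\bar\zeta}{\sqrt{e\lambda}}+O(\tau^2),\qquad\bar\zeta=\frac1m\sum_i\mathbf E_0\max_s|\zeta_{i,s}| .$$

It suffices to fix $\lambda$ so that the two values of $\bar\zeta$ differ by a positive constant, and then take $\tau$ small. Let $\psi\ne0$ be a smooth mean-zero function supported inside the unit cube, with $|\psi|\le1$.

*The case $\beta\le d/2$.* Let $\phi$ be a rescaled copy of $\psi$ on $[1/2,1)^d$. Let $\psi_1,\dots,\psi_m$ be copies on equal subcubes tiling $[0,1/2)^d$. Take

$$u_{i,1}=\psi_i(x)\phi(y),\qquad u_{i,2}=\phi(x)\psi_i(y).$$

Then $\|p_\theta-1\|_{C^\beta}\le C\tau\sqrt{m/n}$, so $p_\theta\in\mathcal H_\beta$ for small $\tau$. Put $v=\int|\psi_i|\asymp1/m$, and let $U,U'$ be independent uniform points.

In $\mathsf I_n$, restrict to the event that exactly one pair falls in the supports of $u_{i,1},u_{i,2}$. This gives
$$\bar\zeta\ge(1-C\lambda)\,2nv\,\mathbf E|\phi(U)| .$$
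In $\mathsf T_n$, the same visits feed both sums, and
$$\max_s|\zeta_{i,s}|\le\sum_t|\psi_i(X_t)|\max\{|\phi(X_{t-1})|,|\phi(X_{t+1})|\},$$
with missing endpoint terms omitted. So $\bar\zeta\le nv\,\mathbf E\max\{|\phi(U)|,|\phi(U')|\}+3/m$. This expected maximum is strictly less than $2\mathbf E|\phi(U)|$, and a small $\lambda$ gives the gap.

*The case $\beta\le d$.* Take $r=1$, and let the $u_{i,1}$ be copies of $\psi(x)\psi(y)$ on $m$ equal subcubes tiling $\mathcal X^2$. Again $\|p_\theta-1\|_{C^\beta}\le C\tau\sqrt{m/n}$. In $\mathsf T_n$ we have $\bar\zeta\le n/m$. In $\mathsf W_n$ we have $\bar\zeta=c\sqrt{n/m}$. A small $\lambda$ gives the gap. ∎

**Theorem 6.2.** *For every $B$ there is $c_B>0$ such that, over the doubly stochastic members of $\mathcal F_k$, we have $\Delta(\mathsf T_n,\mathsf I_n)\ge c_B$ whenever $n$ is large and $n\le Bk^3$.*

*Proof of Theorem 6.2:* Fix a large constant $\Gamma\ge8B$. Constants below do not depend on it. Choose a power of two $m$ with $\Gamma\le n/m^3<8\Gamma$. Then $2m\le k$, so $\mathcal F_{2m}\subseteq\mathcal F_k$.

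We use a directed form of the double-edge family of [DDG18]. A state is a label $i\le m$ together with a sign. The next label $j$ is uniform, and the sign is kept with probability $\sin^2\vartheta_{ij}$. Give the $\vartheta_{ij}$ independent priors with density

$$\mu(\vartheta)\propto\big(a^2-(\vartheta-\pi/4)^2\big)_+^3,$$

where $a=a(\kappa)$ is small.

Let $N_{ij}$ count transitions from label $i$ to label $j$, and put $N=n/m^2\asymp\Gamma m$. In both experiments the labels are independent of $\vartheta$. Given the labels, we see $N_{ij}$ independent coins with bias $\sin^2\vartheta_{ij}$. With probability $1-o(1)$ all $N_{ij}$ lie in $[N/2,2N]$. Our loss will be bounded, so we work on this event.

The statistician chooses $s\in\{\pm1\}^m$ and estimates $\hat\vartheta_{ij}$. Put $z_{ij}=2+s_i-s_j\in[0,4]$ and

$$\Lambda=\frac1m\sum_{i,j}z_{ij}\big(4N(\hat\vartheta_{ij}-\vartheta_{ij})^2-1\big).$$

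The loss is $\Lambda$ clipped to $[-\Gamma,\Gamma]$. Clipping is monotone and $1$-Lipschitz. It changes the mean of a variable with second moment $O(1)$ by $O(1/\Gamma)$. The two experiments are separated by

$$H:=\sum_{i,j}z_{ij}(N_{ij}-N)=\sum_is_i\Big(\sum_jN_{ij}-\sum_jN_{ji}\Big).$$

*Independent pairs.* Choose $s$ to maximize $H$. Then $\mathbf EH\asymp\sqrt{nm}$, and $\operatorname{Var}H\le Cn$ by bounded differences. Estimate $\vartheta_{ij}$ by the arcsine of the square root of the observed frequency. By Taylor expansion, the error has second moment $1/(4N_{ij})+O(N^{-2})$ and fourth moment $O(N^{-2})$.

Given the labels, $\Lambda$ thus has variance $O(1)$ and mean

$$-\frac H{mN}+O\Big(\frac1m\sum_{i,j}\frac{(N_{ij}-N)^2}{N^2}+\frac mN\Big).$$

The first term concentrates at a negative value of order $\Gamma^{-1/2}$. The second has expectation $O(1/\Gamma)$. The risk is at most $-c\,\Gamma^{-1/2}+C/\Gamma+o(1)$.

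*A trajectory.* Here $H$ telescopes, so $|H|\le2$ for every $s$. Condition on the data and on any randomness of the statistician. The $\vartheta_{ij}$ are independent, with densities proportional to $\mu e^{l}$. If the sign was kept $Q$ times, then

$$l(\vartheta)=2Q\log\sin\vartheta+2(N_{ij}-Q)\log\cos\vartheta .$$

With $\chi(\vartheta)=2\cot2\vartheta$, differentiation gives

$$-l''=4N_{ij}+\chi l'\ \ge\ 2N_{ij}.$$

Integrate by parts. The posterior has Fisher information $4N_{ij}+\mathbf E[F(\vartheta_{ij})\mid\text{data}]$ for location, where $F=-(\log\mu)''-\chi'-\chi(\log\mu)'$ is $\mu$-integrable. Let $e_{ij}$ be $\vartheta_{ij}$ minus its posterior mean. The Cramér–Rao inequality and convexity of $1/x$ give

$$4N\,\mathbf E[e_{ij}^2\mid\text{data}]-1\ \ge\ -\frac{N_{ij}-N}N-\frac{\mathbf E[\,|F(\vartheta_{ij})|\mid\text{data}]}{4N}.\tag{7}$$

The Brascamp–Lieb inequality [BL76] states that a density $e^{-V}$ on an interval with $V''\ge N$ satisfies $\operatorname{Var}f\le\mathbf Ef'^2/N$. Since $\mu$ is log-concave, it applies to the posterior. Thus $e_{ij}$ and $e_{ij}^2$ have conditional variances at most $1/N$ and $4/N^2$.

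Let $\Lambda^*$ be the value of $\Lambda$ for the statistician's $s$ and the posterior means. Its conditional variance is $O(1)$. By (7) and $|H|\le2$, its conditional mean is at least $-\mathcal R$, where $\mathcal R\ge0$ and $\mathbf E\mathcal R\le Cm/N\le C/\Gamma$.

Suppose the statistician's estimates differ from the posterior means by $y_{ij}$. Completing the square gives

$$\sum z_{ij}(e_{ij}-y_{ij})^2\ge\sum z_{ij}e_{ij}^2-\frac{(\sum z_{ij}y_{ij}e_{ij})^2}{\sum z_{ij}y_{ij}^2},$$

with $0/0=0$. The last fraction has conditional mean at most $4/N$. So $\mathbf E(\Lambda^*-\Lambda)_+=O(1/m)$, and every procedure has risk at least $-C/\Gamma-o(1)$.

For large $\Gamma$ the two Bayes risks differ by at least $c\,\Gamma^{-1/2}$. Hence $\Delta\ge c\,\Gamma^{-3/2}$. ∎

## 7 Open Questions

1. Is $\beta>d/2$ sufficient in Theorem 5.1 when $d\ge3$? Is $\beta>d$ sufficient in Theorem 5.2 when $d\ge2$? Our matching makes only first-order use of smoothness.
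2. Can the logarithmic factor be removed for $k$ states, so that equivalence holds exactly when $k^3=o(n)$?
3. What replaces $k^3$ for sparse or slowly mixing chains? The bounds of [DDG18] suggest a role for hitting times.

## References

[AGHSV24] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. *Ann. Statist.* 52, 2024.

[AKT84] M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.

[BCLZ04] L. Brown, A. Carter, M. Low, C.-H. Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* 32, 2004.

[Bil61] P. Billingsley. Statistical methods in Markov chains. *Ann. Math. Statist.* 32, 1961.

[BL76] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[BL96] L. Brown, M. Low. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24, 1996.

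[BZ98] L. Brown, C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26, 1998.

[CDL21] S. O. Chan, Q. Ding, S. H. Li. Learning and testing irreducible Markov chains via the $k$-cover time. *ALT*, PMLR 132, 2021.

[DDG18] C. Daskalakis, N. Dikkala, N. Gravin. Testing symmetric Markov chains from a single trajectory. *COLT*, 2018. arXiv:1704.06850.

[DR06] A. Dalalyan, M. Reiß. Asymptotic statistical equivalence for scalar ergodic diffusions. *Probab. Theory Related Fields* 134, 2006.

[DR07] A. Dalalyan, M. Reiß. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields* 137, 2007.

[Fre75] D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[GN06] I. Grama, M. Neumann. Asymptotic equivalence of nonparametric autoregression and nonparametric regression. *Ann. Statist.* 34, 2006.

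[GNZ10] G. Golubev, M. Nussbaum, H. Zhou. Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* 38, 2010.

[Kan21] Y. Kanoria. Dynamic spatial matching. arXiv preprint, 2021.

[LC86] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory.* Springer, 1986.

[MN98] G. Milstein, M. Nussbaum. Diffusion approximation for nonparametric autoregression. *Probab. Theory Related Fields* 112, 1998.

[Nus96] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24, 1996.
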